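# The Feasibility Threshold of Interactive Symmetric Private Information Retrieval from Correlated Sources under Arbitrary Collusion and Eavesdropping Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric private information retrieval (SPIR) needs randomness at the servers, usually modeled as a string known to all of them. We instead let each replicated server observe one component of an arbitrary finite memoryless source $X$. For arbitrary collusion and eavesdropping patterns, we find the threshold number of samples per message bit for SPIR to be feasible, assuming that the user follows the protocol, upload is free, and at least two rounds are allowed. The threshold is $1/(G^*-H(X))$, where $G^*$ is the value of a linear program determined by the entropies of the source and the union of the two patterns. User privacy is perfect and the error vanishes. The leakage vanishes per message bit with two rounds, and in total with three.

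One round attains this threshold for all sources and eavesdropping patterns if and only if the maximal colluding sets are disjoint. For three servers with two overlapping colluding pairs and a Latin square source, one round attains it exactly when the square is a relabeled group table. Thus collusion and eavesdropping have the same effect on the threshold when interaction is allowed, but not in general otherwise.

## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ servers while hiding which one it wants. Symmetric PIR (SPIR) also keeps the other messages secret from the user. Gertner *et al.* [2] showed that this is impossible if the servers have only independent randomness. Correlation among the servers is therefore the resource that SPIR consumes, and a basic question is which correlations suffice, and in what amount.

The answer is known when all servers hold the same string. Sun and Jafar [3] showed that $1/(N-1)$ shared bits per message bit are necessary and sufficient, and that the capacity is then $1-1/N$. Wang and Skoglund [4] allowed any $T$ servers to collude and any $E$ servers to be tapped, which replaces $N$ by $N/\max(T,E)$. Building on [5], Cheng, Liu and Kang [6] treated an arbitrary collusion pattern $\mathcal P_c$ and eavesdropping pattern $\mathcal P_e$. In their result $N$ is replaced by
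$$F^*=\max\Big\{\sum_{n=1}^N y_n:\ \mathbf y\ge \mathbf 0,\ \ \sum_{n\in\mathcal N}y_n\le 1\ \text{ for all }\mathcal N\in\mathcal P_c\cup\mathcal P_e\Big\}.\tag{1}$$
Since only the union appears in (1), the two patterns can be interchanged.

Servers that differ in whom they collude with will usually also differ in what they share. Some groups may hold keys, and others may have only noisy observations of a common signal. Structured cases have been studied, including MDS-coded randomness [7] and randomness replicated along the edges of a graph [8]. General correlated sources are the standard resource in secret key agreement [9]–[11] and have been studied for oblivious transfer [12]. We know of no corresponding result for SPIR.

The obstacle is that the schemes of [3], [4], [6], and the conversion of secret sharing into SPIR in [13], are linear. They hide the undesired messages as translations that leave the law of the noise unchanged, and a general source admits no such translations. The servers could first distill a common key, but Remark 3 shows that this can cost a factor $(N-1)^2$ in samples.

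In this paper, we determine the feasibility threshold for every finite memoryless source and all patterns, with a protocol-following user, free upload, vanishing error and leakage rate, and two or more rounds. The right-hand side $1$ in (1) becomes the entropy $H(X_{\mathcal N})$, and the constraints are imposed on all subsets of the colluding and eavesdropping sets. If $G^*$ is the resulting value, each sample supports $G^*-H(X)$ message bits. The scheme needs no algebraic structure in the source. After one round, the user decodes the source once for every possible content of the database, without knowing which content is the true one. The false decodings are random, and they supply the masks that make the second query private.

We then show that the second round cannot be removed in general, and we identify the collusion patterns for which it always can. In one example, a second round raises the capacity from $0$ to $1/3$. By comparison, extra rounds do not raise the capacity of ordinary PIR [14], although they help against Byzantine servers [15]. Above the threshold we bound the download capacity from both sides, but we do not determine it in general.

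Our proofs use several known ideas. The first round is Slepian–Wolf binning [16]. Tables indexed by all possible inputs are familiar from secure computation [17], and Lemma 4 is in the spirit of correcting almost $k$-wise independent distributions [18]. The one-round converse uses the conditional resampling of Zhang and Yeung [19] to count a Latin square configuration studied by Gowers and Long [20]. Groups were earlier derived from entropy equalities by Matúš [21].

## II. System Model

Logarithms are binary. For a vector $\mathbf y$ and a set $\mathcal N\subseteq[1:N]$, we write $y(\mathcal N)=\sum_{n\in\mathcal N}y_n$ and $\mathcal N^c=[1:N]\setminus\mathcal N$.

Each server stores $W=(W_1,\dots,W_K)$, where $K\ge2$ and the messages are independent and uniform on $\{0,1\}^L$. The source $X=(X_1,\dots,X_N)$ has a known distribution on a finite set. From $t$ independent samples of $X$, Server $n$ observes the $n$-th components, denoted by $S_n$. Put $S=(S_1,\dots,S_N)$. Server $n$ also has private randomness $Z_n$, and the user has private randomness $U$. The variables $W,S,U,Z_1,\dots,Z_N$ are finite-valued and independent.

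The user wants $W_\theta$ and follows the protocol. In each round, it sends every server a query determined by $\theta$, $U$ and the answers of earlier rounds. Server $n$ returns a bit string of prescribed length, determined by $W$, $S_n$, $Z_n$ and the queries it has received. The servers have no other means of communication.

Let $\Pi_n^{[\theta]}$ consist of all queries to and answers from Server $n$. Let $D_n$ be the total length of these answers, and $D=\sum_nD_n$. As in [3]–[6], the length of the queries is not counted.

The patterns $\mathcal P_c$ and $\mathcal P_e$ list the maximal colluding and eavesdropping sets. As in [6], every server lies in a colluding set, and neither pattern contains $[1:N]$. A scheme with error $\epsilon$ and leakage $\ell$ satisfies the following four conditions for every $\theta$.

1. *Correctness.* The user recovers $W_\theta$ from $(U,\Pi^{[\theta]}_{[1:N]})$ with error probability at most $\epsilon$.

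2. *Database privacy against the user.* With $W_{\bar\theta}$ denoting the undesired messages,
$$I\big(W_{\bar\theta};U,\Pi^{[\theta]}_{[1:N]}\mid W_\theta\big)\le\ell.\tag{2}$$

3. *User privacy.* For every $\mathcal T\in\mathcal P_c$,
$$\big(\Pi^{[\theta]}_{\mathcal T},W,S_{\mathcal T},Z_{\mathcal T}\big)\sim\big(\Pi^{[1]}_{\mathcal T},W,S_{\mathcal T},Z_{\mathcal T}\big).\tag{3}$$

4. *Database privacy against the eavesdropper.* For every $\mathcal E\in\mathcal P_e$,
$$I\big(W;\Pi^{[\theta]}_{\mathcal E}\big)\le\ell.\tag{4}$$

A number $\rho$ is *feasible in $r$ rounds* if there is a sequence of schemes with at most $r$ rounds such that
$$L\to\infty,\qquad t\le\rho L,\qquad \epsilon\to0,\qquad \ell/L\to0.$$
It is *strongly feasible* if moreover $\ell\to0$. The value $r=\infty$ means that the number of rounds is unrestricted. The *threshold* $\rho_r^*$ is the infimum of the feasible $\rho$. The *capacity* $C^{(r)}_\rho$ is the supremum of the rate $\liminf L/D$ over such sequences, and is zero if there are none.

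The joint pattern $\mathcal P_J$ consists of the maximal sets of $\mathcal P_c\cup\mathcal P_e$, and $M_J=|\mathcal P_J|$. We write $\overline{\mathcal P}_J$ for the family of all subsets of members of $\mathcal P_J$.

## III. Main Results

Let $G^*$ be the optimal value of
$$\text{(LP1)}\qquad \max_{\mathbf y\ge\mathbf 0}\ \sum_{n=1}^Ny_n\qquad\text{s.t.}\quad y(\mathcal N)\le H(X_{\mathcal N})\quad\text{for all }\mathcal N\in\overline{\mathcal P}_J,$$
and put $I^*=G^*-H(X)$. The chain-rule vector $y_n=H(X_n|X_1,\dots,X_{n-1})$ is feasible, so $I^*\ge0$.

**Theorem 1.** *For every $K\ge2$, every finite memoryless source and all patterns $\mathcal P_c,\mathcal P_e$,*
$$\rho^*_r=\frac1{I^*},\qquad 2\le r\le\infty,$$
*where $1/0=\infty$. More precisely:*

1. *If $\rho I^*<1$, then $\rho$ is not feasible in any number of rounds.*
2. *If $\rho I^*>1$, then $\rho$ is feasible in two rounds and strongly feasible in three, and for $2\le r\le\infty$,*
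$$1-\frac{H(X)}{G^*}\ \le\ C^{(r)}_\rho\ \le\ 1-\frac1{F^*}.\tag{5}$$

The next theorem settles when one round is always enough.

**Theorem 2.** *Fix $K\ge2$ and $\mathcal P_c$. Then $\rho_1^*=1/I^*$ holds for every source and every $\mathcal P_e$ if and only if the sets in $\mathcal P_c$ are pairwise disjoint. In that case every $\rho>1/I^*$ is strongly feasible in one round, and (5) also holds for $r=1$.*

The obstruction to one round is algebraic. Let $\circ$ be a Latin square on $q\ge2$ symbols, that is, an operation that is a bijection in each argument. Its *Latin square source* has $X_1,X_3$ independent and uniform, and $X_2=X_1\circ X_3$. The square is *isotopic to a group* if it becomes a group table after its rows, columns and entries are relabeled.

**Theorem 3.** *Let $K\ge2$, $N=3$, $\mathcal P_c=\{\{1,2\},\{2,3\}\}$ and $\mathcal P_e=\emptyset$. For a Latin square source, $I^*=\log q$, and $\rho_1^*=1/\log q$ if and only if the square is isotopic to a group.*

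For two servers, the capacity can be expressed through secret key agreement. Let $\Gamma(\kappa)$ be the infimum rate of interactive public discussion with which two terminals observing $X_1$ and $X_2$ can generate a secret key of rate $\kappa$ [22], [23].

**Theorem 4.** *If $K\ge2$, $N=2$ and $\rho I(X_1;X_2)>1$, then $C^{(\infty)}_\rho=\big(2+\rho\,\Gamma(1/\rho)\big)^{-1}$.*

**Remark 1.** Theorem 1 has the following special cases.

1. If all servers observe the same variable $X_1$, then $G^*=F^*H(X_1)$. The threshold is $1/(F^*-1)$ shared bits per message bit, and the bounds in (5) coincide. This agrees with [6], and shows that neither interaction nor private randomness improves that result.
2. Without collusion or eavesdropping, $I^*=\sum_nH(X_n)-H(X)$, the total correlation.
3. Suppose the source is exchangeable, any $T$ servers may collude and any $E$ may be tapped. With $J=\max(T,E)$, we get $I^*=\frac NJH(X_{[1:J]})-H(X)$, the slack in Han's inequality.

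In general, linear programming duality gives
$$I^*=\min_{\mathbf x}\sum_{\mathcal N\in\overline{\mathcal P}_J}x_{\mathcal N}H(X_{\mathcal N})-H(X),$$
where $\mathbf x$ ranges over the fractional covers of $[1:N]$ by sets in $\overline{\mathcal P}_J$. Theorem 1 thus gives an operational meaning to the slack in the fractional form of Shearer's inequality [24].

**Remark 2.** Call a source *indecomposable* if $X_{\mathcal V}$ and $X_{\mathcal V^c}$ are dependent for every nonempty proper set $\mathcal V$. By repeated splitting, the servers fall into *blocks* whose sources are indecomposable and mutually independent. (LP1) separates over the blocks, so $G^*$ and $I^*$ are sums over them.

A block in $\overline{\mathcal P}_J$ contributes $0$ to $I^*$. For any other block, the average of the chain-rule vectors over all orderings satisfies every nonempty constraint strictly, so the contribution is positive. Hence SPIR is possible at some finite $\rho$ exactly when some block lies in no colluding set and no eavesdropping set.

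**Remark 3.** Distilling a common key first can be far from optimal. Let $X$ be uniform on the binary vectors of even weight, and let any $N-1$ servers collude. Then $I^*=1$. The secret key capacity is $1/(N-1)$ [11], and the scheme of [6] uses $N-1$ key bits per message bit. That route needs $(N-1)^2$ samples per message bit instead of one.

**Remark 4.** The square with rows $01234$, $10342$, $24013$, $32401$, $43120$ is not isotopic to a group, because it has a $2\times2$ subsquare and the table of $\mathbb Z_5$ has none. Take its source, and take $\rho$ slightly above $1/\log5$. Theorems 1–3 give the following capacities.

| $\mathcal P_c$ | $\mathcal P_e$ | One round | Two rounds |
|---|---|---|---|
| single servers | all pairs | $1/3$ | $1/3$ |
| all pairs | single servers | $0$ | $1/3$ |

So in one round the two patterns cannot be interchanged. Moreover, all Latin square sources of order $q$ have the same entropies. By Theorem 3, no formula in the entropies $H(X_{\mathcal N})$ can describe $\rho_1^*$.

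## IV. Proofs

Both directions use the following observation, which in the zero-leakage case underlies [4], [6].

**Lemma 1.** *If (2) holds for all $\theta$ and a set $\mathcal N$ satisfies (3), then $I(W;\Pi^{[\theta]}_{\mathcal N})\le2\ell$.*

*Proof.* Take $\theta'\ne\theta$. By (3),
$$I(W;\Pi^{[\theta]}_{\mathcal N})=I(W_\theta;\Pi^{[\theta']}_{\mathcal N})+I(W_{\bar\theta};\Pi^{[\theta]}_{\mathcal N}|W_\theta).$$
The messages are independent, so (2) for $\theta'$ bounds the first term by $\ell$. Condition (2) for $\theta$ bounds the second. ∎

### A. Achievability

**Theorem 5.** *Let $I^*>0$ and $\gamma>0$. For large $t$, there is a two-round scheme that uses $t$ samples and has*
$$L\ge tI^*-N,\qquad D\le t(G^*+2N\gamma)+N,\qquad\epsilon=2^{-\Omega(t)},\qquad\ell\le4N\gamma t+o(t).$$
*With a third round, and $O(\gamma t)$ further samples and downloaded bits, the leakage becomes $2^{-\Omega(t)}$. The constant in $O(\gamma t)$ depends only on the source.*

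Appendix A gives an example and then the proof. An optimal solution of (LP1) is split as $\mathbf y=\mathbf a+\mathbf b$. The first round downloads at rates $\mathbf a$, which describe the source. The second downloads at rates $\mathbf b$, which carry the message.

**Remark 5.** The queries are tables of size exponential in $KL$. The second query depends on the first answers, so it cannot be reused as in one-round schemes. For fixed $K$ and $\gamma$, running the three-round scheme independently on segments of $\Theta(\log L)$ bits makes the upload polynomial in $L$, while the total error and leakage still vanish.

### B. Converse

**Theorem 6.** *Every scheme, with any number of rounds, satisfies*
$$(1-\epsilon)L-1\le tI^*+2N\ell,\qquad (1-\epsilon)L-1\le\Big(1-\frac1{F^*}\Big)D+2\ell.$$

The proof, in Appendix B, extracts a feasible point of (LP1) from the transcript.

### C. Threshold

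Divide the first inequality of Theorem 6 by $L$ and pass to the limit. This shows that every feasible $\rho$ satisfies $\rho I^*\ge1$. The second inequality gives the upper bound in (5) for every $r$.

Now let $\rho I^*>1$. In the two-round scheme of Theorem 5, let $\gamma\to0$ slowly as $t\to\infty$. Then $t/L\to1/I^*<\rho$, $\epsilon\to0$, $\ell/L\to0$ and $\liminf L/D\ge I^*/G^*=1-H(X)/G^*$. The three-round scheme with a small fixed $\gamma$ gives strong feasibility. This proves Theorem 1. ∎

### D. One-round schemes

Theorem 3 is proved in Appendix D, and the scheme for disjoint colluding sets is in Appendix C. To finish Theorem 2, suppose that two members of $\mathcal P_c$ intersect, and take $\mathcal P_e=\emptyset$.

Among intersecting pairs $\mathcal N,\mathcal N'\in\overline{\mathcal P}_J$ whose union is not in $\overline{\mathcal P}_J$, choose one with the smallest union. Pick $i\in\mathcal N\setminus\mathcal N'$ and $j\in\mathcal N'\setminus\mathcal N$, and put $\mathcal V=(\mathcal N\cup\mathcal N')\setminus\{i,j\}$, which is nonempty. By minimality, $\mathcal V\cup\{i\}$ and $\mathcal V\cup\{j\}$ lie in $\overline{\mathcal P}_J$.

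Let $\circ$ be the square of Remark 4. Let $X_n$, $n\in\mathcal V\cup\{i\}$, be independent and uniform on $\mathbb Z_5$. Define $X_j$ by $X_i\circ X_j=\sum_{n\in\mathcal V}X_n$, and let all other components be constant. Every proper subset of $\mathcal V\cup\{i,j\}$ is jointly uniform, so $I^*=\log5$.

In a one-round scheme, let Server $n$ have a constant source, query $Q_n$ and answer $A_n$. Given $(Q_n,W)$, this answer is independent of $U$ and of any collection $A'$ of other answers. By Lemma 1,
$$I(W;A_n|U,A')\le I(W;A_n|Q_n)\le2\ell.$$
Discarding all such servers therefore leaves $o(L)$ uncertainty about $W_\theta$.

Now merge $\mathcal V$ into one server. It holds the sum $\sum_{n\in\mathcal V}X_n$ together with independent private randomness. We obtain the setting of Theorem 3, and Appendix D uses correctness only through this $o(L)$ bound. Hence $\rho_1^*>1/I^*$. ∎

### E. Two servers

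We use the following result [22], [23]. Let $V=(V_1,\dots,V_m)$ be finite-valued. Suppose that each $V_j$, given its predecessors and one of $X_1,X_2$, is independent of the other. Then the key rate $I(V;X_1)+I(V;X_2)-I(V;X)$ is achievable with discussion rate $2I(V;X)-I(V;X_1)-I(V;X_2)$.

By time sharing, $\Gamma$ is convex, and hence continuous on $(0,I(X_1;X_2))$. For achievability, the user relays a discussion that produces an $L$-bit key, and then runs the scheme of [3] with download $2L$.

For the converse, we may take $t=\lfloor\rho L\rfloor$. In the notation of Appendix B, put $\alpha=I(\Phi;S|W)$ and $\alpha_n=I(\Phi;S_n|W)$. Equations (7) and (8), with $\delta_n\le D_n$, give
$$\alpha_1+\alpha_2-\alpha\ge L-o(L),\qquad D\ge L+\alpha-o(L).$$
Hence $2\alpha-\alpha_1-\alpha_2\le D-2L+o(L)$. The sequence $V=((W,U),A_1,A_2,\dots)$ meets the condition above for the source $(S_1,S_2)$. Therefore
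$$\Gamma\Big(\frac{L-o(L)}t\Big)\le\frac{D-2L+o(L)}t,$$
and Theorem 4 follows by continuity. ∎

## V. Conclusions

With a protocol-following user, free upload and at least two rounds, the amount of a correlated source needed for SPIR is given by one linear program. It depends on the two patterns only through their union. In one round this remains true for disjoint colluding sets. For overlapping colluding sets, the threshold can depend on algebraic structure that the entropies do not detect. The exact one-round threshold in that case remains open, as does the exact capacity within (5) for general sources with $N\ge3$.

## Appendix A: Proof of Theorem 5

### A. An illustrative example: a Latin square source, with any two of three servers colluding

Label the symbols by $\mathbb Z_q$. In this example we use one sample, and each message is one element of $\mathbb Z_q$.

For every possible database content $w$, the user draws independent uniform $u_1(w),u_3(w)\in\mathbb Z_q$. It sends the table $u_n$ to Server $n\in\{1,3\}$, which answers $A_n=X_n+u_n(W)$.

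Put $b_n(w)=A_n-u_n(w)$. This is what $X_n$ would be if the content were $w$. The user draws a uniform $v$ and sends Server 2 the table
$$e(w)=w_\theta+v-b_1(w)\circ b_3(w).$$
Server 2 answers $X_2+e(W)=W_\theta+v$.

The pair $(A_1,A_3)$ is uniform and independent of $(U,W)$, so the user learns only $W_\theta$. For $w\ne W$, any two of $b_1(w)$, $b_3(w)$ and $b_1(w)\circ b_3(w)$ are independent and uniform. The entry $e(W)$ is masked by $v$. Hence any two servers see independent uniform tables.

### B. General scheme

For a general source, the first answers will be hash values, and most false contents will have no valid decoding. We must fill in their table entries so that every set in $\mathcal P_J$ sees exactly uniform values.

**Lemma 2.** *An optimal solution of (LP1) can be written as $\mathbf y=\mathbf a+\mathbf b$ with $\mathbf a,\mathbf b\ge\mathbf0$, where $a(\mathcal V)\le H(X_{\mathcal V})$ for all $\mathcal V\subseteq[1:N]$ and $a([1:N])=H(X)$.*

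*Proof.* Choose a coordinatewise maximal $\mathbf a$ subject to $\mathbf0\le\mathbf a\le\mathbf y$ and the inequalities $a(\mathcal V)\le H(X_{\mathcal V})$. By submodularity, the sets where equality holds are closed under union. Let $\mathcal V_0$ be the largest. By maximality, $a_n=y_n$ outside $\mathcal V_0$.

Increase $\mathbf a$ to a vector $\mathbf a'$ that is maximal subject to the entropy inequalities alone. Every server then lies in a set where equality holds, so $a'([1:N])=H(X)$. Also $\mathbf a'=\mathbf a$ on $\mathcal V_0$. The vector $\mathbf y'=\mathbf y+\mathbf a'-\mathbf a$ equals $\mathbf y$ on $\mathcal V_0$ and $\mathbf a'$ elsewhere. For $\mathcal N\in\overline{\mathcal P}_J$,
$$y'(\mathcal N)\le H(X_{\mathcal N\cap\mathcal V_0})+H(X_{\mathcal N\cup\mathcal V_0})-H(X_{\mathcal V_0})\le H(X_{\mathcal N}).$$
So $\mathbf y'$ is feasible, and the optimality of $\mathbf y$ forces $\mathbf a'=\mathbf a$. ∎

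Let $\mathcal A$ be the set of source sequences whose joint type is sufficiently close to the law of $X$. It is invariant under permutations of the $t$ positions. By the method of types [25], $\Pr[S\notin\mathcal A]=2^{-\Omega(t)}$, and for large $t$, every $s\in\mathcal A$ and $\mathcal V\subseteq[1:N]$ satisfy:

- **(T1)** The sequence $s_{\mathcal V}$ has at least $2^{t(H(X_{\mathcal V})-\gamma)}$ distinct images under permutations of the positions. Hence its probability, even conditioned on $S\in\mathcal A$, is at most $2^{-t(H(X_{\mathcal V})-\gamma)}$.
- **(T2)** At most $2^{t(H(X)-H(X_{\mathcal V})+\gamma)}$ members of $\mathcal A$ agree with $s$ on $\mathcal V$.

Put
$$k_n=\lceil t(a_n+2\gamma)\rceil,\qquad m_n=\lfloor tb_n\rfloor,\qquad k=\sum_nk_n,\qquad L=\sum_nm_n.$$
Let $f_n$ and $g_n$ map the sequences of Server $n$ to $k_n$ and $m_n$ bits, respectively. Write $f(s)=(f_n(s_n))_n$ and $g(s)=(g_n(s_n))_n$.

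For $s\in\mathcal A$ and $\mathcal N\in\mathcal P_J$, let $\Lambda_{\mathcal N}(s)$ count the $s'\in\mathcal A$ for which $(f,g)$ takes the same values as for $s$ at all servers in $\mathcal N$. Call $s\in\mathcal A$ *good* if no other member of $\mathcal A$ has the same value of $f$, and
$$\Lambda_{\mathcal N}(s)\,2^{k(\mathcal N)+m(\mathcal N)-k}\le2^{-M_J-1}\qquad\text{for all }\mathcal N\in\mathcal P_J.\tag{6}$$

**Lemma 3.** *There are $f,g$ for which $S$ is good with probability $1-2^{-\Omega(t)}$.*

*Proof.* Choose all the maps independently and uniformly, and fix $s\in\mathcal A$. Group the $s'\in\mathcal A\setminus\{s\}$ by the set $\mathcal V\ne[1:N]$ on which they agree with $s$. By (T2), the expected number with $f(s')=f(s)$ is at most
$$\sum_{\mathcal V\ne[1:N]}2^{t(H(X)-H(X_{\mathcal V})+\gamma)-k(\mathcal V^c)}\le2^{N-\gamma t},$$
because $a(\mathcal V^c)\ge H(X)-H(X_{\mathcal V})$.

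In the same way, grouping by the agreement set within $\mathcal N$, the left side of (6) has expectation at most
$$\sum_{\mathcal V\subseteq\mathcal N}2^{t(H(X)-H(X_{\mathcal V})+\gamma)+m(\mathcal V)-k(\mathcal V^c)}\le\sum_{\mathcal V\subseteq\mathcal N}2^{t(y(\mathcal V)-H(X_{\mathcal V})-\gamma)}\le2^{N-\gamma t}.$$
The first step uses $\mathcal V^c\neq\emptyset$ and $a(\mathcal V^c)=H(X)-a(\mathcal V)$. The second uses the constraints of (LP1). By Markov's inequality, $s$ fails to be good with probability $O(2^{-\gamma t})$. Averaging over $s$ gives the claim. ∎

Fix such maps. The next lemma fills in the missing decodings.

**Lemma 4.** *There is a channel $p(c|b)$ from $\{0,1\}^k$ to $\{0,1\}^L$ such that:*

1. *$p(g(s)|f(s))=1$ for every good $s$;*
2. *if $b$ is uniform, then $(b_{\mathcal N},c_{\mathcal N})$ is exactly uniform for every $\mathcal N\in\mathcal P_J$.*

*Here $b_n$ and $c_n$ are the parts of lengths $k_n$ and $m_n$ that belong to Server $n$.*

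*Proof.* We work with real functions of $(b,c)$ under the maximum norm. Let $\phi(b,c)=2^L$ if $(b,c)=(f(s),g(s))$ for a good $s$, and $\phi(b,c)=0$ otherwise. Let $\iota(b,c)$ be the indicator that $b=f(s)$ for a good $s$.

Let $E_0$ average over $c$, and let $E_{\mathcal N}$ average over the parts $(b_n,c_n)$ with $n\notin\mathcal N$. These operators are commuting projections, and $E_0\phi=\iota$. Put $\delta=2^{-M_J-1}$. By (6), $0\le E_{\mathcal N}\phi\le\delta$. Applying $E_0$ gives $0\le E_{\mathcal N}\iota\le\delta$.

Define
$$P=\mathrm{Id}-\prod_{\mathcal N\in\mathcal P_J}(\mathrm{Id}-E_{\mathcal N}).$$
Then $E_{\mathcal N}P=E_{\mathcal N}$ for $\mathcal N\in\mathcal P_J$. Expanding the product gives $\|P\psi\|\le2^{M_J}\max_{\mathcal N}\|E_{\mathcal N}\psi\|$ for every $\psi$.

Consider the map $\chi\mapsto P(\iota-\phi+\iota\chi)$ on the closed set $\{\chi:E_0\chi=0,\ \|\chi\|\le1\}$. It preserves the condition $E_0\chi=0$, since $\iota$ does not depend on $c$. Also $\|E_{\mathcal N}(\iota-\phi)\|\le\delta$ and $\|E_{\mathcal N}(\iota\chi)\|\le\delta\|\chi\|$. So the map sends the set into itself and is a contraction with factor $1/2$. Let $\chi$ be its fixed point, and put
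$$\tilde\phi=\phi+(1-\iota)(1+\chi)=1+\chi-(\iota-\phi+\iota\chi).$$
The first expression shows that $\tilde\phi\ge0$, and that $\tilde\phi=\phi$ wherever $\iota=1$. The second shows that $E_0\tilde\phi=1$ and $E_{\mathcal N}\tilde\phi=1$. Take $p(c|b)=2^{-L}\tilde\phi(b,c)$. ∎

We now describe the scheme. Additions are bitwise modulo 2.

*Round 1.* For each $w\in\{0,1\}^{KL}$, the user draws an independent uniform $u(w)\in\{0,1\}^k$. Server $n$ receives the table $u_n(\cdot)$ and returns $f_n(S_n)+u_n(W)$. Together the answers form $A^{(1)}=f(S)+u(W)$.

*Round 2.* The user draws a uniform $v\in\{0,1\}^L$. For each $w$, it sets $b(w)=A^{(1)}+u(w)$, independently draws $c(w)\sim p(\cdot|b(w))$, and sets
$$e(w)=c(w)+w_\theta+v.$$
Server $n$ receives the table $e_n(\cdot)$ and returns $g_n(S_n)+e_n(W)$. Together the answers form $A^{(2)}=g(S)+e(W)$.

We have $L\ge tI^*-N$ and $D=k+L\le t(G^*+2N\gamma)+N$.

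*Correctness.* Note that $b(W)=f(S)$. If $S$ is good, then $c(W)=g(S)$, so $A^{(2)}=W_\theta+v$.

*User privacy.* Let $\mathcal N\in\mathcal P_J$, and fix the values of $W$ and $S$. The law of
$$\Sigma=\big(u(W),\,c(W),\,W_\theta+v\big)$$
does not depend on $\theta$. It determines all answers and row $W$ of both tables, by a rule that does not involve $\theta$.

Given $\Sigma$, the strings $b(w)$ with $w\ne W$ are independent and uniform. Each pair $(u_{\mathcal N}(w),e_{\mathcal N}(w))$ is a fixed translate of $(b_{\mathcal N}(w),c_{\mathcal N}(w))$. By Lemma 4, these pairs are independent and uniform, whatever $\theta$ is. Thus (3) holds for every set in $\mathcal P_J$.

*Database privacy.* The left side of (2) is at most
$$H(A^{(1)})-H(A^{(1)}|U,W)+H(A^{(2)}|U,W_\theta)\le k-H(f(S))+o(t)\le2N\gamma t+o(t).$$
Both steps use Fano's inequality: when $S$ is good, $A^{(2)}=W_\theta+v$ and $f(S)$ determines $S$. Since the eavesdropping sets also satisfy (3), Lemma 1 gives (4) with twice this leakage.

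### C. Removing the leakage with a third round

Suppose first that the source is indecomposable. Csiszár and Narayan [11] showed that the terminals can then generate a secret key of positive rate, with each terminal broadcasting one function of its own samples. The probability of disagreement is exponentially small. So is the variational distance from a uniform key independent of the broadcasts.

In a preliminary round, the servers apply this to $O(\gamma t)$ additional samples and send the broadcasts to the user, who forwards them with the next query. They obtain a key $S_0$ of $k_0=\lceil(2N+2)\gamma t\rceil$ bits. We then run the scheme above with rows indexed by pairs $(w,s_0)$. Each server uses the row given by $W$ and its own copy of the key.

User privacy remains perfect even if the copies disagree. In the argument above, fix all samples and include $u(W,s_0)$ and $c(W,s_0)$ for every $s_0$ in $\Sigma$.

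At a cost of $2^{-\Omega(t)}$ in variational distance, assume that the key is ideal and that $S$ is conditioned to be good. By (T1), each value of $f(S)$ then has probability at most $2^{1-t(H(X)-\gamma)}$. For each $w$, the collision probability of $f(S)+u(w,S_0)$, averaged over the table $u$, is at most
$$2^{-k}+2^{-k_0+1-t(H(X)-\gamma)}\le2^{-k}\big(1+2^{N+1-\gamma t}\big).$$
By the Cauchy–Schwarz inequality, $A^{(1)}$ is exponentially close to being uniform and independent of $U$, $W$ and the broadcasts. Also $A^{(2)}=W_\theta+v$. So $W_{\bar\theta}$ is exponentially close to being independent of $W_\theta$ together with the user's view. Since $W$ has $O(t)$ bits, continuity of conditional entropy bounds (2) by $2^{-\Omega(t)}$. Lemma 1 then gives (4).

For a general source, run this scheme independently on each block of Remark 2 that contributes to $I^*$, with the patterns restricted to that block. Each block retrieves its own segment of the message. The segment lengths, downloads and leakages add. ∎

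## Appendix B: Proof of Theorem 6

Fix $\theta$. List the answers as $A_1,A_2,\dots$, ordered by round and then by server. Let $n(j)$ be the sender of $A_j$, and $Q_j$ the query it answers. Put $\Phi_j=(U,A_1,\dots,A_{j-1})$, which determines $Q_1,\dots,Q_j$. Let $\Phi$ consist of $U$ and all answers. Define
$$\delta_n=\sum_{j:\,n(j)=n}I(A_j;W,S|\Phi_j),\qquad\eta_n=H(S_n|S_1,\dots,S_{n-1},\Phi,W).$$
Then $0\le\delta_n\le D_n$. The chain rule and Fano's inequality give
$$\delta([1:N])=I(\Phi;W)+I(\Phi;S|W)\ge(1-\epsilon)L-1+I(\Phi;S|W).\tag{7}$$

For a set $\mathcal N$, let $\Phi_j^{\mathcal N}$ consist of those $Q_i$ with $i\le j$ and those $A_i$ with $i<j$ for which $n(i)\in\mathcal N$. Conditioning on $(\Phi_j,W,S)$ restricts $(Z_1,\dots,Z_N)$ to a product set, whose $n$-th factor is determined by $(\Phi_j^{\{n\}},W,S_n)$. So the conditional law of $A_j$ depends only on $(\Phi_j^{\{n(j)\}},W,S_{n(j)})$. For $n(j)\in\mathcal N$, it follows that
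$$H(A_j|\Phi_j,W,S)=H(A_j|\Phi_j^{\mathcal N},W,S_{\mathcal N}).$$
Also $H(A_j|\Phi_j)\le H(A_j|\Phi_j^{\mathcal N})$. Hence, for $\mathcal N\in\overline{\mathcal P}_J$,
$$\delta(\mathcal N)\le\sum_{j:\,n(j)\in\mathcal N}I(A_j;W,S_{\mathcal N}|\Phi_j^{\mathcal N})\le I(\Pi_{\mathcal N};W,S_{\mathcal N})\le2\ell+I(\Phi;S_{\mathcal N}|W).\tag{8}$$
The last step uses Lemma 1 or (4), and the fact that $\Phi$ determines $\Pi_{\mathcal N}$.

We have $\eta(\mathcal N)\le H(S_{\mathcal N}|\Phi,W)$, with equality for $\mathcal N=[1:N]$. Put $z_n=\delta_n+\eta_n\ge0$. By (7) and (8),
$$z(\mathcal N)\le tH(X_{\mathcal N})+2\ell\quad(\mathcal N\in\overline{\mathcal P}_J),\qquad z([1:N])\ge tH(X)+(1-\epsilon)L-1.$$
So $y_n=\max(z_n-2\ell,0)/t$ is feasible for (LP1), which gives $z([1:N])\le tG^*+2N\ell$. This proves the first inequality.

For the second, put $L'=(1-\epsilon)L-1-2\ell$. Subtracting (8) from (7) gives $D(\mathcal N^c)\ge\delta(\mathcal N^c)\ge L'$. Thus $D(\mathcal N)\le D-L'$ for every $\mathcal N\in\mathcal P_J$, and (1) yields $D\le F^*(D-L')$. ∎

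## Appendix C: One Round for Disjoint Colluding Sets

Let $\mathcal T_1,\mathcal T_2,\dots$ be the members of $\mathcal P_c$, which now partition $[1:N]$. Let $\mathbf y$ be optimal for (LP1), take $\gamma$ small, and put
$$k_n=\lfloor t\max(y_n-2\gamma,0)\rfloor,\qquad k=\sum_nk_n,\qquad L=\big\lfloor t\big(I^*-(3N+2)\gamma\big)\big\rfloor.$$

The user draws the following independently and uniformly:

- for each $n$, a map $h_n$ from the sequences of Server $n$ to $k_n$ bits;
- for each database content $w$, a permutation $\sigma(w)$ of the $t$ positions;
- for each $z\in\{0,1\}^L$ and each $i$, a permutation $\tau_i(z)$ of the $t$ positions.

Server $n\in\mathcal T_i$ receives $h_n$ and the table $w\mapsto\tau_i(w_\theta)\sigma(w)$. It answers
$$A_n=h_n\big(\tau_i(W_\theta)\sigma(W)S_n\big).$$

*Privacy.* The table of each colluding set has independent uniform entries, so (3) holds. The sequence $S'=\sigma(W)S$ has the law of $S$ and is independent of $(U,W)$. The answers are determined by $(U,W_\theta,S')$, so (2) holds with zero leakage.

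*Correctness.* Write $\tau(z)s$ for the result of applying $\tau_i(z)$ to the components in $\mathcal T_i$, for every $i$. The user looks for $z$ such that $h(\tau(z)s)$ equals the answers for some $s\in\mathcal A$. The value $z=W_\theta$ qualifies if $S'\in\mathcal A$.

Fix $z\ne W_\theta$, $s\in\mathcal A$ and $\mathcal V\subseteq[1:N]$. By (T1), the sequences $\tau(z)s$ and $\tau(W_\theta)S'$ agree on $\mathcal V$ with probability at most
$$\prod_i2^{-t(H(X_{\mathcal V\cap\mathcal T_i})-\gamma)}\le2^{N\gamma t-k(\mathcal V)}.$$
If they agree on exactly $\mathcal V$, their hash values coincide with probability $2^{-k(\mathcal V^c)}$. Since $k\ge t(G^*-2N\gamma)-N$, a wrong $z$ qualifies with probability at most
$$2^L\cdot2^{t(H(X)+\gamma)}\cdot2^N\cdot2^{N\gamma t-k}\le2^{2N-\gamma t}.$$

*Eavesdropper.* Let $\mathcal E\in\mathcal P_e$, and omit its servers with $k_n=0$, whose answers are empty. Every nonempty $\mathcal V\subseteq\mathcal E$ then has $k(\mathcal V)\le t(H(X_{\mathcal V})-2\gamma)$. By (T1), the average collision probability of $A_{\mathcal E}$, given $(U,W)$ and $S\in\mathcal A$, is at most
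$$2^{-k(\mathcal E)}+\sum_{\emptyset\ne\mathcal V\subseteq\mathcal E}2^{-t(H(X_{\mathcal V})-\gamma)-k(\mathcal E\setminus\mathcal V)}\le2^{-k(\mathcal E)}\big(1+2^{N-\gamma t}\big).$$
By Jensen's inequality, $H(A_{\mathcal E}|U,W)\ge k(\mathcal E)-2^{-\Omega(t)}$. So the leakage in (4) is at most $I(W;A_{\mathcal E}|U)=2^{-\Omega(t)}$.

Finally, $D=k\le tG^*$. Taking $\gamma$ arbitrarily small gives the threshold $1/I^*$ and the lower bound in (5). ∎

## Appendix D: Proof of Theorem 3

Any two components of the source are independent and uniform, and they determine the third. Hence $G^*=3\log q$ and $I^*=\log q$.

### A. Group tables

After relabeling, $S_2=S_1S_3$ in a group of order $q^t$. Identify the messages, of length $L=\lfloor t\log q\rfloor$, with group elements. The user draws independent uniform elements $g(w)$. Server 1 receives the table $g$, Server 3 receives $w\mapsto w_\theta\,g(w)^{-1}$, and Server 2 receives nothing. Each table is uniform, so (3) holds. The answers are
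$$A_1=S_1g(W),\qquad A_2=S_2,\qquad A_3=W_\theta\,g(W)^{-1}S_3.$$
The pair $(A_1,A_2)$ is uniform and independent of $(U,W)$, and $A_3=W_\theta A_1^{-1}A_2$. So the user learns exactly $W_\theta$. With Theorem 6, this gives $\rho_1^*=1/\log q$.

### B. Necessity

Suppose $\rho_1^*=1/\log q$. By a diagonal argument and Theorem 6, there are one-round schemes with $L/(t\log q)\to1$, $\epsilon\to0$ and $\ell=o(L)$. We measure entropy in units of $t\log q$, and write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to $o(1)$.

Let $(Q_1,Q_2,Q_3)$ be the queries for $\theta=1$. By (3), we can add $Q_1',Q_3'$ so that both $(Q_1,Q_2,Q_3')$ and $(Q_1',Q_2,Q_3)$ have the law of the queries for $\theta=2$. Generate the five answers $A_1,A_1',A_2,A_3,A_3'$ from the same $(W,S)$, with independent private randomness for each.

From now on, all entropies and all resampling are conditioned on the five queries and on $W_2,\dots,W_K$. Put $M=W_1$. Correctness and (2) give
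$$H(M|A_1,A_2,A_3)\approx0,\qquad I(M;A_1,A_2,A_3')\approx0,\qquad I(M;A_1',A_2,A_3)\approx0.\tag{9}$$

**Step 1: Given $M$, each answer reveals its server's source.** By (9),
$$1\approx I(M;A_3|A_1,A_2)\approx I(A_3;A_1,A_2|M)-I(A_3;A_1,A_2).$$
For each $n$, we have $I(A_3;A_1,A_2|M)\le I(A_n;S_n|M)\le1$. For $n=3$ this is data processing. For $n=1$, the independence of $S_2$ and $S_3$ gives
$$I(A_3;A_1,A_2|M)\le I(S_3;A_1,S_2|M)=I(S_3;A_1|S_2,M)\le I(S_1;A_1|M),$$
and the case $n=2$ is the same. Therefore
$$I(A_3;A_1,A_2)\approx0,\qquad H(S_n|A_n,M)\approx0.\tag{10}$$
The second relation also holds for $A_1'$ and $A_3'$, because $Q_n'$ has the law of $Q_n$.

**Step 2: Two alternative explanations of the answers.** To *resample* $Y$ given $Y'$ means to introduce a new variable that has the conditional law of $Y$ given $Y'$ and, given $Y'$, is independent of all earlier variables.

Let $\Omega$ consist of $M$, $S$ and the five answers. Resample $(M,S)$ given $(A_1,A_2,A_3')$ to obtain $(\tilde M,\tilde S)$. Resample it given $(A_1',A_2,A_3)$ to obtain $(\hat M,\hat S)$. By (9), the four quantities
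$$I(\tilde M;\Omega,\hat M,\hat S),\quad I(\hat M;\Omega,\tilde M,\tilde S),\quad I(M;\tilde M,\tilde S),\quad I(M;\hat M,\hat S)$$
are all $\approx0$. Put $V=(\tilde M,\hat M)$. Since $H(\tilde S|\tilde M)=H(\hat S|\hat M)=2$, the chain rule gives
$$I(V;\Omega)\approx0,\qquad I(M;V,\tilde S)\approx0,\qquad H(\tilde S|V,M)\approx H(\hat S|V,M)\approx2.\tag{11}$$
In particular, $H(\tilde S_n|V,M)\approx H(\hat S_n|V,M)\approx1$ for each $n$.

By (10), $\tilde S_1$ is determined up to $o(1)$ by $(V,A_1)$. It is also determined up to $o(1)$ by $(V,A_2,A_3')$, through $\tilde S_2$ and $\tilde S_3$. Apply the Shannon inequality $H(Y)\le H(Y|Y')+H(Y|Y'')+I(Y';Y'')$ conditionally on $(V,M,S_1)$:
$$H(\tilde S_1|V,M,S_1)\lesssim I(A_1;A_2,A_3'|V,M,S_1)\le I(A_1;A_2,A_3'|M,S_1)+I(V;\Omega)\approx0.$$
The same argument applies to every component of $\tilde S$ and of $\hat S$. These components have conditional entropy $\approx1$ given $(V,M)$, while $H(S_n)=1$. So each of them in turn determines $S_n$ up to $o(1)$, given $(V,M)$. Hence
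$$H(\hat S_n|V,M,\tilde S_n)\approx0,\qquad H(\tilde S_n|V,M,\hat S_n)\approx0,\qquad n=1,2,3.\tag{12}$$

Both $\tilde S_2$ and $\hat S_2$ are determined up to $o(1)$ by $(V,A_2)$, and $I(M;V,A_2)\approx0$. So $M$ can be dropped from (12) when $n=2$:
$$H(\hat S_2|V,\tilde S_2)\approx0.\tag{13}$$
On the other hand, (10) and (11) give $I(\hat S_3;\tilde S|V)\lesssim I(A_3;A_1,A_2|V)\approx0$. With (13), this yields
$$H(\hat S|V,\tilde S,\hat S_2)\gtrsim1.\tag{14}$$

**Step 3: Two cells with the same entry.** Resample $(M,\hat S)$ given $(V,\tilde S,\hat S_2)$ to obtain $(M^*,S^*)$. Then $S_2^*=\hat S_2$ exactly, so
$$\hat S_1\circ\hat S_3=S_1^*\circ S_3^*\tag{15}$$
in each of the $t$ positions. Put
$$\Psi=(V,M,M^*),\qquad R=(\hat S_1,S_1^*),\qquad C=(\hat S_3,S_3^*).$$

By (11) and (13), the mutual information between $M^*$ and all earlier variables is $\approx0$. Thus $H(\hat S|\Psi)\approx2$. Applying (12) twice, through $\tilde S_n$, gives $H(S_n^*|\Psi,\hat S_n)\approx0$. Finally, (14) gives $H(S^*|\hat S)\gtrsim1$. Together these show that
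$$H(R|\Psi)\lesssim1,\qquad H(C|\Psi)\lesssim1,\qquad H(R,C|\Psi)\gtrsim2,\qquad H(R,C)\gtrsim3.\tag{16}$$

**Step 4: Counting.** Resample $C$ given $(\Psi,R)$ to obtain $C'$. Then resample $R$ given $(\Psi,C,C')$ to obtain $R'$. By (16), $H(C|\Psi,R)\gtrsim1$. Hence $H(R,C,C'|\Psi)\gtrsim3$, and so $H(R|\Psi,C,C')\gtrsim1$. It follows that
$$H(R,C,C',R')\ge H(R,C)+H(C|\Psi,R)+H(R|\Psi,C,C')\gtrsim5.\tag{17}$$

Let $\nu$ be the number of solutions, in the original square, of the four equations
$$r_i\circ c_j=r_i^*\circ c_j^*,\qquad i,j\in\{1,2\},$$
in eight unknowns. Each of $(R,C)$, $(R,C')$, $(R',C)$ and $(R',C')$ satisfies (15). So $(R,C,C',R')$ takes at most $\nu^t$ values, and (17) gives $\nu\ge q^5$.

The three equations with $(i,j)\ne(2,2)$ have exactly $q^5$ solutions, since $r_1,r_2,c_1,c_2,r_1^*$ are free and determine the rest. These three equations therefore imply the fourth. This is the classical quadrangle criterion.

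To conclude, relabel the square so that it has an identity element $e$. For any $x,y,z$, take
$$(r_1,r_1^*)=(e,y),\quad(r_2,r_2^*)=(x,x\circ y),\quad(c_1,c_1^*)=(y,e),\quad(c_2,c_2^*)=(y\circ z,z).$$
The first three equations hold, and the fourth reads $x\circ(y\circ z)=(x\circ y)\circ z$. So the relabeled square is a group table. ∎
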